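# First Contact and Minimum Distance of Convex Polyhedra Under Rotations and Screw Motions in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two convex polyhedra in $R^3$ with $N$ faces in all, one of which rotates about a fixed axis. We compute their first contact in $O(N\log N)$ expected time, which is optimal for algebraic computation trees. The best earlier bound known to us is $O(N^{5/3+\epsilon})$. For a screw motion of at most one turn, we compute the first contact and the minimum distance over the whole motion in $O(N\log N\log^*N)$ expected time, assuming unit cost for trigonometric problems of constant size. For rotations, the first contact is still found in $O(N\log^4N)$ expected time if one polyhedron is replaced by an arbitrary set of triangles. The main tool is a contact criterion: two separating planes, one for each end of the motion, reduce the problem to a constant number of intersection tests in a plane. In contrast, the closest features can change $\Omega(N^2)$ times in one rotation.

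**Key words:** Distance between convex polyhedra, Continuous collision detection, Screw motion, Separating plane, Lower bounds

## 1. Introduction

A robot link turning about its joint can be clear of an obstacle at both ends of a step and hit it in between. To certify the step, the distance must be minimized over time as well as over the two bodies.

Let $\mathcal P$ and $\mathcal Q$ be bounded convex polyhedra in $R^3$ with nonempty interiors, given with their face incidences and having $N$ faces in all. The body $\mathcal P$ is at rest and $\mathcal Q$ follows the screw motion

$$g_t(x,y,z)=(x\cos t-y\sin t,\;x\sin t+y\cos t,\;z+ht),\qquad 0\le t\le T\le 2\pi. \tag{1}$$

For $h=0$ this is a rotation. By Chasles' theorem, any two positions of a solid are joined by a translation or, in suitable coordinates, by a motion (1). Given a safety margin $\delta\ge0$, we want

$$\tau_\delta=\min\{t\in[0,T]: d(\mathcal P,g_t\mathcal Q)\le\delta\},\qquad \mu=\min_{t\in[0,T]}d(\mathcal P,g_t\mathcal Q), \tag{2}$$

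where $\min\emptyset=\infty$. The number $\tau_0$ is the time of first contact. An algorithm for (2) should

1. be exact;
2. take little more time than reading the polyhedra;
3. not slow down when the bodies pass close to each other.

Earlier work falls into three groups.

### 1.1. ALGORITHMS FOR FIXED POSITIONS AND TRANSLATIONS

A nearest pair of points of two fixed polyhedra can be found in linear time (Dobkin and Kirkpatrick, 1985). After linear preprocessing, distances take $O(\log^2N)$ time (Dobkin and Kirkpatrick, 1990) and intersection tests take $O(\log N)$ time (Barba and Langerman, 2015). First contact under a translation is a linear program in four variables. All these problems are convex, whereas (2) is not.

### 1.2. ALGORITHMS THAT FOLLOW THE MOTION

Lin and Canny (1991) update a pair of closest features by local moves. Llanas et al. (2003) show that a local minimum of the distance between reciprocally visible faces is global. They base a descent method on this fact and propose to track moving bodies by restarting it from the previous solution. Erickson et al. (1999) maintain separation certificates for convex polygons. Tracking is fast when few features change, but Section 4 shows that one rotation can force quadratically many changes.

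### 1.3. ALGORITHMS THAT EXAMINE PAIRS OF FEATURES

Testing all vertex–face and edge–edge pairs takes quadratic time; see Canny (1986), and Kim and Rossignac (2003) for screw motions. Snoeyink asked whether the first contact of two convex polyhedra under a rotation can be found faster. Schömer and Thiel (1995) obtained $O(N^{5/3+\epsilon})$ by range searching, for general polyhedra, and later gave subquadratic bounds for polynomial motions (Schömer and Thiel, 1996). Newer range searching structures (Agarwal et al., 2022) may lower such exponents, but they make no use of convexity. We know of no earlier near-linear bound, even for two convex bodies and a rotation.

In this paper we prove the following bounds on the expected running time.

| Motion | Bodies | Output | Time |
|---|---|---|---|
| Screw (1) | both convex | $\tau_\delta$ and $\mu$ | $O(N\log N\log^*N)$ |
| Rotation | both convex | $\tau_0$ | $O(N\log N)$, optimal |
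| Rotation | one convex, the other any set of triangles | $\tau_0$ | $O(N\log^4N)$ |

Projecting along the orbits of a motion is a familiar device, but it forgets when a contact takes place. The new point is that two separating planes recover this information, without any reference to individual features.

We compute with real numbers. A *primitive* is an operation on $O(1)$ numbers, described by a fixed first-order formula in $+,\times,<$ and in $\sin,\cos$ restricted to a bounded interval. Primitives have unit cost. Some such convention is needed for $h\neq0$, since even a vertex meets a plane at a root of a transcendental equation. For $h=0$ we represent an angle by a point of the unit circle and a number of turns, and all primitives are algebraic.

Section 2 proves the contact criterion, Section 3 derives the algorithms, Section 4 gives the lower bounds, and Section 5 lists what remains open.

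## 2. A necessary and sufficient condition for contact during a screw motion

For $\mathbf u=(r,\zeta)$ with $r\ge0$, and for $\theta\in R$, put

$$\Gamma(\mathbf u,\theta)=(r\cos\theta,\;r\sin\theta,\;\zeta+h\theta).$$

Then $g_t\Gamma(\mathbf u,\theta)=\Gamma(\mathbf u,\theta+t)$. Thus the bodies meet during the motion exactly when there are points

$$\mathbf p=\Gamma(\mathbf u,\alpha)\in\mathcal P,\qquad \mathbf q=\Gamma(\mathbf u,\beta)\in\mathcal Q,\qquad 0\le\alpha-\beta\le T. \tag{3}$$

The last condition couples $\mathbf p$ and $\mathbf q$. We shall replace it by conditions on each point separately.

Let $\ell$ be an affine function with gradient $(A\cos\varphi,A\sin\varphi,B)$, where $A\ge0$. We call $\varphi$ its *azimuth*. The function

$$\ell'(\mathbf x)=\frac{d}{dt}\ell(g_t\mathbf x)\Big|_{t=0}=\nabla\ell\cdot(-y,x,h)$$

is affine too. Along an orbit we have, for a constant $C$,

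$$F(\theta):=\ell(\Gamma(\mathbf u,\theta))=Ar\cos(\theta-\varphi)+B(\zeta+h\theta)+C, \tag{4}$$

so that $F'(\theta)=\ell'(\Gamma(\mathbf u,\theta))$ and $F''(\theta)=-Ar\cos(\theta-\varphi)$.

Let $K_i=[\varphi+i\pi/2,\;\varphi+(i+1)\pi/2]$. We call $K_i$ *convex* if $\cos(\theta-\varphi)\le0$ on it, and *concave* otherwise. For every $\mathbf u$, the function $F$ is accordingly convex or concave on $K_i$.

LEMMA 1. *Let $\mathbf p=\Gamma(\mathbf u,\alpha)$ and $\mathbf q=\Gamma(\mathbf u,\beta)$ satisfy $\ell(\mathbf p)>0>\ell(\mathbf q)$, with $\alpha\in K_i$ and $\beta\in K_j$. Let $s,s'\in\{-1,1\}$ satisfy $s\,\ell'(\mathbf p)\ge0$ and $s'\ell'(\mathbf q)\ge0$. Then $\alpha\ne\beta$, and the sign of $\alpha-\beta$ is*

- *the sign of $i-j$, if $i\ne j$;*
- *$s$, if $i=j$ and $K_i$ is convex;*
- *$s'$, if $i=j$ and $K_i$ is concave.*

*Proof.* Since $F(\alpha)>F(\beta)$, we have $\alpha\ne\beta$, which settles the first case. In the second case,

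$$0<F(\alpha)-F(\beta)\le F'(\alpha)(\alpha-\beta).$$

In the third case the same holds with $F'(\beta)$ in place of $F'(\alpha)$. □

A *cell* is a pair $c=(J,D)$, where $J$ is a closed interval of length at most $\pi/2$ and $D$ is a closed convex set. We denote by $W_J$ the convex wedge of the points $\Gamma(\mathbf u,\theta)$ with $\theta\in J$. The *shadow* of a set $X$ in the cell $c$ is the planar set

$$\sigma_c(X)=\{\mathbf u:\Gamma(\mathbf u,\theta)\in X\cap D\text{ for some }\theta\in J\}.$$

LEMMA 2. *If $X$ is compact and convex, then $\sigma_c(X)$ is compact and connected (possibly empty).*

*Proof.* The set $M=\{(\mathbf u,\theta):\theta\in J,\ \Gamma(\mathbf u,\theta)\in X\cap D\}$ is compact, and $\Gamma$ maps it onto the convex set $X\cap D\cap W_J$. The fibres of this map are connected: they are points or, over the axis, segments. Hence $M$ is connected, and so is its projection $\sigma_c(X)$. □

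We can now state the **contact criterion**.

THEOREM 1. *Let $X,Y\subset R^3$, and let $\ell_0,\ell_1$ be affine functions which are positive on $X$, with $\ell_0<0$ on $Y$ and $\ell_1<0$ on $g_TY$. From $\ell_0,\ell_1,h,T$ alone one can compute in constant time a list of $O(1)$ pairs of cells $(c,c')$, each cell defined by two linear inequalities, with this property: $X\cap g_tY\neq\emptyset$ for some $t\in[0,T]$ if and only if*

$$\sigma_c(X)\cap\sigma_{c'}(Y)\ne\emptyset\quad\text{for some pair in the list.}$$

*Proof.* Let $\varphi_0,\varphi_1$ be the azimuths of $\ell_0,\ell_1$. Below, $k$ ranges over the integers.

For $X$, divide $[0,4\pi]$ at the points $\varphi_0+k\pi/2$ and $\varphi_1+k\pi/2$. Combine each resulting interval with each of the four sets

$$\{s_0\,\ell_0'\ge0,\;\;s_1\,\ell_1'\ge0\},\qquad s_0,s_1\in\{-1,1\}.$$

For $Y$, divide $[0,2\pi]$ at the points $\varphi_0+k\pi/2$ and $\varphi_1-T+k\pi/2$. Combine each interval with each of the four sets

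$$\{s_0'\,\ell_0'\ge0,\;\;s_1'\,(\ell_1'\circ g_T)\ge0\},\qquad s_0',s_1'\in\{-1,1\}.$$

Take a cell $c=(J,D)$ of the first kind and a cell $c'=(J',D')$ of the second kind. Suppose that

$$\mathbf p=\Gamma(\mathbf u,\alpha)\in X\cap D,\quad\alpha\in J,\qquad \mathbf q=\Gamma(\mathbf u,\beta)\in Y\cap D',\quad\beta\in J'.$$

Lemma 1, applied to $\ell_0$, $\mathbf p$ and $\mathbf q$, gives the sign of $\alpha-\beta$ by a rule that depends only on $c$ and $c'$. Applied to $\ell_1$, $\mathbf p$ and $g_T\mathbf q=\Gamma(\mathbf u,\beta+T)$, it gives the sign of $\alpha-\beta-T$ in the same way. We put $(c,c')$ in the list when the first rule gives $+$ and the second gives $-$.

If the shadows of a listed pair share a point $\mathbf u$, the corresponding points satisfy $0<\alpha-\beta<T$. They meet at time $\alpha-\beta$.

Conversely, let $\mathbf p=g_t\mathbf q$ with $\mathbf p\in X$ and $\mathbf q\in Y$. The hypotheses force $0<t<T$. Write $\mathbf q=\Gamma(\mathbf u,\beta)$ with $\beta\in[0,2\pi]$, and put $\alpha=\beta+t\in[0,4\pi]$. Choose cells $c$ and $c'$ to which $(\mathbf p,\alpha)$ and $(\mathbf q,\beta)$ belong. The rules give the true signs, so $(c,c')$ is listed, and $\mathbf u$ lies in both shadows. □

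Two disjoint compact convex sets are strictly separated by a plane. So for convex bodies the criterion applies whenever they are disjoint at $t=0$ and at $t=T$.

## 3. The shadow algorithm

### 3.1. REDUCTION TO A DECISION PROBLEM

We use the following theorem of Chan (1999). Let $w$ be a value attached to the instances of a problem, computable in constant time for instances of constant size. Let $D(N)/N^\gamma$ be nondecreasing for some $\gamma>0$. Suppose that, for an instance of size $N$, time $D(N)$ suffices to

- decide whether $w<t$, for a given $t$;
- produce a constant number of instances of size at most $3N/4$ whose least value is $w$.

Then $w$ can be computed in $O(D(N))$ expected time.

LEMMA 3. *Suppose that "$\tau_\delta\le T$" can be decided in expected time $D(N)$ by an algorithm whose tests are primitives in the input data. Let $D(N)/(N\log N)$ be nondecreasing. Then $\tau_\delta$ can be computed in $O(D(N))$ expected time. If the hypothesis holds for all $\delta\ge0$, the same is true of $\mu$. The lemma also holds when $\mathcal Q$ is a set of triangles.*

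*Proof.* To decide $\tau_\delta<t$ for $0<t\le T$, run the algorithm with $T$ replaced by $t-\eta$, where $\eta>0$ is infinitesimal. To decide $\mu<t$ for $t>0$, run it with $\delta=t-\eta$. The outcome of a test is constant for all small $\eta$, because the sets defined by our formulas have finitely many components (van den Dries, 1986). Finding this outcome is again a primitive. The remaining values of $t$ are immediate.

It remains to split the instance. Let a convex polyhedron have $n$ faces, and hence at most $3n$ edges. Project it along a direction parallel to no face. In linear time we can cover the plane by $O(1)$ possibly unbounded triangles, the interior of each being crossed by at most $n/8$ of the lines that carry projected edges (Chazelle, 1993).

Cut the polyhedron by the prisms over these triangles and keep the pieces with nonempty interior. If the projection of a face meets the interior of a triangle, then either it covers the triangle, which happens for at most two faces, or one of its edges crosses the triangle. So each piece has at most $n/4+5$ faces. A set of triangles is simply halved.

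Both $\tau_\delta$ and $\mu$ are minima of the corresponding values for the $O(1)$ pairs of pieces. For large $N$ these pairs have size at most $3N/4$, and Chan's theorem applies. □

### 3.2. SCREW MOTIONS

A *region* is a compact planar set defined by a fixed formula with $O(1)$ parameters. By the finiteness theorem cited above, its boundary consists of $O(1)$ monotone arcs, and two such arcs that do not overlap meet at most $s$ times, for a constant $s$.

A single face in an arrangement of $N$ such arcs has complexity $O(\lambda_{s+2}(N))$ (Guibas et al., 1989). It can be computed in $O(\lambda_{s+2}(N)\log N)$ expected time (Chazelle et al., 1993; Sharir and Agarwal, 1995, Chapter 6). Here $\lambda_{s+2}(N)=O(N\log^*N)$ is the Davenport–Schinzel function. The next lemma adapts the red–blue method of Agarwal and Sharir (1990).

LEMMA 4. *Let $U$ and $V$ be connected sets, each a union of at most $N$ regions. Whether $U\cap V\ne\emptyset$ can be decided in $O(N\log N\log^*N)$ expected time.*

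*Proof.* Assume that both sets are nonempty. Replace the $i$-th region by its closed $\eta_i$-neighbourhood, with symbolic $0<\eta_1\ll\eta_2\ll\dots\ll1$. This preserves connectedness, preserves the answer by compactness, and puts the boundary arcs in general position.

Choose $\mathbf v\in V$ and test whether $\mathbf v\in U$. If not, compute the component $f$ of $R^2\setminus U$ that contains $\mathbf v$. It is a face of the arrangement of the arcs of $U$. Choose $\mathbf w\in\partial f\subset U$ and test whether $\mathbf w\in V$. If not, compute the component $f'$ of $R^2\setminus V$ that contains $\mathbf w$.

We claim that $U$ meets $V$ exactly when $\partial f$ meets $\partial f'$. One direction is clear. For the other, suppose that $U$ meets $V$. The connected set $V$ then has points inside and outside $f$, so it meets $\partial f$. The set $\partial f$ is connected, being the boundary of a complementary component of a planar continuum. It contains $\mathbf w\in f'$ and a point of $V$, so it meets $\partial f'$.

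Each of the two boundaries consists of $O(N\log^*N)$ noncrossing arcs. A plane sweep that stops at the first common point finishes the test. □

THEOREM 2. *For two convex polyhedra and any motion (1), the numbers $\tau_\delta$ and $\mu$ can be computed in $O(N\log N\log^*N)$ expected time.*

*Proof.* Let $\mathcal B$ be the closed unit ball, and put $X=\mathcal P+\delta\mathcal B$ and $Y=\mathcal Q$. We decide "$\tau_\delta\le T$" as follows.

1. Find nearest pairs of points of the polyhedra at $t=0$ and at $t=T$, in linear time. If either distance is at most $\delta$, answer yes.
2. Otherwise, planes orthogonal to the two shortest segments give functions $\ell_0,\ell_1$ as in Theorem 1. Form the list of pairs of cells.
3. Answer yes if $\sigma_c(X)$ meets $\sigma_{c'}(Y)$ for some listed pair, and no otherwise.

Theorem 1 shows that the answer is correct. For Step 3, divide each polyhedron into $O(N)$ tetrahedra with a common vertex. Then $\sigma_c(X)$ is the union of the regions $\sigma_c(\Delta+\delta\mathcal B)$, where $\Delta$ runs over the tetrahedra of $\mathcal P$. The shadow $\sigma_{c'}(Y)$ is described similarly. Both unions are connected by Lemma 2, so Lemma 4 applies. Lemma 3 completes the proof. □

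### 3.3. ROTATIONS

From now on $h=0$ and $\delta=0$. The shadow of a point is $(r,z)$, where $r$ is its distance to the axis.

For a convex polytope $Y$, let $r_Y^-(z)$ and $r_Y^+(z)$ be the least and greatest values of $r$ on the horizontal slice of $Y$ at height $z$. These functions are continuous on the range of heights of $Y$, and the shadow of $Y$ is the set $r_Y^-(z)\le r\le r_Y^+(z)$.

An *arc* will now be the graph of a polynomial in $z$ of degree at most two, over a closed interval that may be a single point. Along a nonhorizontal segment, $r^2$ defines an arc. The maximum of $r$ on a slice is attained at a vertex of the slice. Hence $(r_Y^+)^2$ is the upper envelope of the arcs of the vertices and nonhorizontal edges of $Y$.

If $G$ is a nonhorizontal edge or two-dimensional face, the slices have the same cone of outer normals at all relative interior points of $G$. We denote this planar cone by $N_G$.

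LEMMA 5. *Let $Y$ be a convex polytope of complexity $n$, possibly flat, contained in a wedge of angle at most $\pi/2$. Then $(r_Y^-)^2$ consists of $O(n)$ arcs, which can be listed in order in $O(n\log n)$ time.*

*Proof.* The case of a horizontal $Y$ is trivial. Otherwise, by continuity, we may ignore the heights of the vertices. The axis misses the interior of $Y$. So the point of a slice nearest to the axis lies in the relative interior of a nonhorizontal face $G$ of dimension one or two. It is therefore the point $\mathbf e_G(z)$ of the affine hull of $G$, at height $z$, that is nearest to the axis. This point is an affine function of $z$.

Conversely, $\mathbf e_G(z)$ is the nearest point of the slice whenever it belongs to $G$ and the horizontal vector from it to the axis belongs to $N_G$. These conditions are linear inequalities in $z$. They define an interval, which is found in time proportional to the size of $G$. We sort these intervals and remove overlaps, on which the arcs agree. □

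The upper envelope of a set of arcs can have superlinear complexity. The next lemma avoids constructing it, by a block count of the kind used for Davenport–Schinzel sequences.

LEMMA 6. *Let $f$ be a continuous function on an interval, given as an ordered list of at most $N$ arcs, and let $N$ further arcs be given. In $O(N\log N)$ time one can decide whether each of them is strictly below $f$ wherever both are defined.*

*Proof.* Put $f=+\infty$ outside its domain. The *events* are the endpoints of all arcs, including those of $f$, counted with multiplicity. Sort them. A subproblem consists of an open interval containing $k$ events, together with the further arcs that have an endpoint in it, clipped to its closure. We solve it directly if $k$ is bounded.

Otherwise put $b=\lceil k^{1/5}\rceil$. Choose at most $b$ events that divide the interval into open *blocks*, each containing at most $k/b$ events. The *long part* of an arc is its part between the first and the last block boundary that it meets. Whatever remains of the arc lies in blocks where it has an endpoint, and is passed to these blocks.

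We claim that the upper envelope of any $j$ long parts has $O(j+b^3)$ pieces. Break ties between identical polynomials by a fixed order. A long part that enters a block spans it. So if $j_i$ long parts appear on the envelope in block $i$, the envelope has at most $2j_i$ pieces there.

Two long parts that appear in the same block cross inside it, and two distinct quadratics cross at most twice. Hence at most one long part appears in all of three given blocks. A long part that appears in $c\ge3$ blocks accounts for $\binom c3\ge c-2$ triples of blocks. Therefore

$$\sum_i j_i\le 2j+\binom{b+1}{3}.$$

The values at block boundaries add $O(b)$ pieces, and the claim follows.

Now divide the long parts into $O(b^2)$ groups according to their domains. Within a group all envelopes have linear size, so divide and conquer finds the envelopes of all the groups in $O(k\log k)$ time. Merge these envelopes along a balanced binary tree. By the claim this costs $O(k\log b+b^5)=O(k\log k)$. Comparing the result with $f$ costs $O(k)$.

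The subproblems on any one level of the recursion contain $O(N)$ events in all, and $\log k$ shrinks by a factor $4/5$ from each level to the next. The total time is $O(N\log N)$. □

THEOREM 3. *For two convex polyhedra and a rotation, contact can be decided in $O(N\log N)$ deterministic time, and $\tau_0$ can be computed in $O(N\log N)$ expected time.*

*Proof.* Use the three steps of Theorem 2. For a listed pair $c=(J,D)$, $c'=(J',D')$, construct the polytopes

$$X=\mathcal P\cap D\cap W_J,\qquad Y=\mathcal Q\cap D'\cap W_{J'}.$$

The heights common to $X$ and $Y$ form an interval. By continuity, the shadows are disjoint exactly when $r_X^+<r_Y^-$ on the whole of this interval, or $r_Y^+<r_X^-$ on the whole of it. Lemmas 5 and 6 decide each alternative in $O(N\log N)$ time. Lemma 3 then gives $\tau_0$. □

### 3.4. ROTATION PAST ARBITRARY OBSTACLES

We now let $\mathcal Q$ be any finite set of triangles, and let $N$ count them together with the faces of $\mathcal P$. Reversing the motion exchanges the roles of the bodies, so this includes a convex link that turns among fixed polyhedral obstacles. The difficulty is that each triangle has its own separating planes, and so cuts $\mathcal P$ in its own way.

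We divide $\mathcal P$ among the four quadrants around the axis and treat each piece with nonempty interior separately. Thus we may assume that $\mathcal P\subset W_{[0,\pi/2]}$. The half-plane at angle $\varphi$ will be called the *wall* $\varphi$.

To each nonhorizontal edge $e$ of $\mathcal P$ we associate the rectangle

$$R_e=(\text{angles of the vectors in }N_e)\times(\text{heights of }e).$$

These rectangles have nonempty, pairwise disjoint interiors, and they tile a cylinder. A point lies in at most four of them, and these are found in $O(\log N)$ time after preprocessing for point location (Sarnak and Tarjan, 1986).

LEMMA 7. *Let $\varphi\in[0,\pi/2]$, let $q$ be a polynomial of degree at most two, and put $\Phi=r^2-q(z)$. At most four nonhorizontal edges $e$ of $\mathcal P$ have both of the following properties:*

1. *$e$ meets the wall $\varphi$, and $(\cos\varphi,\sin\varphi)\in N_e$;*
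2. *the restriction of $\Phi$ to $e$ has a local maximum at a relative interior point that is not on this wall.*

*A set of at most four edges that includes them can be found in $O(\log^2N)$ time.*

*Proof.* Turn the coordinates so that the wall is $\{y=0,\ x\ge0\}$. Then $x\ge0$ on $\mathcal P$. Let $\xi(z)$ be the maximum of $x$ on the slice at height $z$. The function $\xi$ is nonnegative, concave and piecewise linear.

Let $k$ be the coefficient of $z^2$ in $q$. Since $\xi'$ is monotone, the closed linear pieces on which $\xi'^2<k$ form an interval $Z$. Put $E=q-\xi^2$. On each of these pieces $E''=2k-2\xi'^2>0$. At a breakpoint $\xi'$ jumps down, so $E'$ does not jump down. Hence $E$ is strictly convex on $Z$. If $Z\ne\emptyset$, then $E$ has a unique minimizer $z^\circ$ on $Z$.

An edge with properties 1 and 2 has the form

$$\mathbf e(z)=(\xi(z),\;v(z-z_e),\;z),\qquad v\ne0,$$

where $z_e$ is the height at which it meets the wall. On the heights of $e$, the function $E$ is a quadratic polynomial, and

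$$\Phi(\mathbf e(z))=v^2(z-z_e)^2-E(z).$$

At the height $z^*$ of the local maximum we get

$$E'(z^*)=2v^2(z^*-z_e),\qquad E''\ge2v^2>0.$$

Thus the heights of $e$ belong to $Z$. Moreover,

$$E'(z_e)=E'(z^*)-E''\cdot(z^*-z_e)=(2v^2-E'')(z^*-z_e),$$

so $E'(z_e)E'(z^*)\le0$. The quadratic therefore has a critical point between $z_e$ and $z^*$. By convexity this point is $z^\circ$. Hence $(\varphi,z^\circ)\in R_e$.

We find $z^\circ$ by binary search on the sorted heights of the vertices. Each step needs one point location, which gives the local formula for $\xi$. The value of $\xi'$ tells whether we are below, inside or above $Z$. Inside $Z$, the sign of $E'$ tells on which side $z^\circ$ lies. □

THEOREM 4. *For a convex polyhedron, an arbitrary set of triangles and a rotation, $\tau_0$ can be computed in $O(N\log^4N)$ expected time.*

*Proof.* By Lemma 3 it is enough to decide whether a contact occurs. After linear preprocessing of $\mathcal P$, a common point or a separating plane of $\mathcal P$ and a polytope of constant size can be found in $O(\log N)$ time (Dobkin and Kirkpatrick, 1990; Barba and Langerman, 2015). So for each triangle $\Delta$ we either find a contact at time $0$ or $T$, or obtain functions $\ell_0,\ell_1$ as in Theorem 1, with azimuths $\varphi_0,\varphi_1$.

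*Step 1: reduction to wedges.* Divide $[0,\pi/2]$ at the angles congruent to $\varphi_0+\pi$ or $\varphi_1+\pi$ modulo $2\pi$. The walls at these angles will be called *free*. For each resulting interval $J$, choose representatives of the azimuths such that $J\subset[\varphi_i-\pi,\varphi_i+\pi]$ for $i=0,1$.

Let $\Gamma(\mathbf u,\alpha)\in\mathcal P$ with $\alpha\in J$, and let $\Gamma(\mathbf u,\beta)\in\Delta$. By (4), $\ell_0$ is positive on the orbit at all angles between $\alpha$ and $\varphi_0$. So $\beta$ is not one of these angles, and $\beta\le\alpha$ holds exactly when $\beta\le\varphi_0$. Likewise, $\alpha\le\beta+T$ holds exactly when $\varphi_1\le\beta+T$. The inequalities in (3) thus become

$$\beta\in[\varphi_1-T,\;\varphi_0].$$

This interval has length at most $4\pi$. Divide it into intervals $J'$ of length at most $\pi/2$, and put $Y=\Delta\cap W_{J'}$. Each triangle gives $O(1)$ questions of the form: *does the shadow of $\mathcal P\cap W_J$ meet that of the convex polygon $Y$?*

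Let $I$ be the range of heights of $Y$. On a free wall, the corresponding function $\ell_i$ equals $-Ar+Bz+C$, which is its least value on each orbit. This expression is positive at the points of $\mathcal P$ on the wall. It is negative at $(r_Y^-(z),z)$, because that orbit meets both $\Delta$ and $g_T\Delta$. Consequently,

$$r<r_Y^-(z)\quad\text{at every point of }\mathcal P\text{ on a free wall with }z\in I. \tag{5}$$

Put $X=\mathcal P\cap W_J\cap\{z\in I\}$ and find a point of $X$. If $X$ is empty, the answer to the question is no. If the point lies over the shadow of $Y$, the answer is yes. Two cases remain.

*Step 2: the point has $r>r_Y^+(z)$.* Test whether $X$ meets a free wall. If it does, the answer is yes, by (5) and the connectedness of $X$.

If it does not, then $X=\mathcal P\cap\{z\in I\}$, since the latter set is convex. The answer is then no exactly when $r_Y^+<r_{\mathcal P}^-$ wherever both are defined. One application of Lemmas 5 and 6 to the arcs of all such polygons $Y$ decides whether any of these questions has answer yes.

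*Step 3: the point has $r<r_Y^-(z)$.* Since $X$ is connected, the answer is yes exactly when $r\ge r_Y^-(z)$ somewhere on $X$. By Lemma 5 we may divide $I$ into $O(1)$ closed intervals, on each of which $(r_Y^-)^2$ is a polynomial $q$. We keep the names $I$ and $X$ for one such part. We must decide whether $\Phi=r^2-q(z)$ is nonnegative somewhere on $X$.

For each nonhorizontal edge $e$ of $\mathcal P$, let $e^\circ$ be the subsegment of $e$ on which $(x,y)\in N_e$. Let $\Sigma$ consist of these subsegments and the vertices of $\mathcal P$.

Suppose that $\Phi$ attains a nonnegative maximum on $X$ at $\mathbf x^*$, of height $z^*$. This point is not on the axis, for then it would belong to $\mathcal P\cap\Delta$. By (5) it is not on a free wall. So it is a local maximizer of $\Phi$ on $\mathcal P\cap\{z\in I\}$, and in particular a local maximizer of $r$ on its slice. Therefore $\mathbf x^*$ is a vertex of $\mathcal P$, or it is a relative interior point of a nonhorizontal edge $e$ and belongs to $e^\circ$. There are two possibilities.

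(a) *The point $\mathbf x^*$ belongs to a member of $\Sigma$ that is contained in $W_J$.* We treat this possibility for all questions together. Members lying in the axis can be dropped. For any other member, containment in $W_J$ amounts to two inequalities on the ends of its range of angles.

A two-dimensional range tree therefore gives pairs (set of members, set of questions), of total size $O(N\log^2N)$, that represent exactly these containments. For a pair of size $j$, compare the upper envelope of the arcs of its members with the lower envelope of the arcs $q|_I$ of its questions. This takes $O(\lambda_4(j)\log j)$ time (Sharir and Agarwal, 1995, Chapter 6). The total is $O(N\log^4N)$.

(b) *The point $\mathbf x^*$ belongs to a segment $e^\circ$ that is not contained in $W_J$.* Then $e^\circ$ crosses a free wall $\varphi$ at a point off the axis, and so $(\cos\varphi,\sin\varphi)\in N_e$. If $z^*$ is an endpoint of $I$, then $R_e$ is one of the at most four rectangles that contain $(\varphi,z^*)$. Otherwise $e$ has both properties of Lemma 7.

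Thus $O(\log^2N)$ time per question yields $O(1)$ candidate edges. We maximize $\Phi$ directly on the part of each candidate that lies in $X$.

The tests (a) and (b) examine only points of $X$, and one of them finds a nonnegative value if there is one. This decides whether a contact occurs, in $O(N\log^4N)$ time. □

## 4. Worst-case examples

Both examples use the function $\Psi=x^2+y^2-z^2-1$, which is invariant under the rotation. It is strictly convex on every segment whose horizontal extent exceeds its vertical extent, and on every horizontal plane. The vertices of a slice of a polytope lie on its edges. So if $\Psi\le0$ on the edges of a polytope, then $\Psi<0$ at all its other points.

Let $n,m\ge3$, and let $\eta>0$ be sufficiently small in terms of $m$. Fix $0<\zeta_1<\dots<\zeta_n<\eta$. Let $\mathcal P$ be the pyramid with apex $(2,1,0)$ and base vertices

$$\mathbf p_i=\Big(\sqrt{1+\zeta_i^2},\;0,\;\zeta_i\Big).$$

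It lies in the convex set $x\ge\sqrt{1+z^2}$. Hence $\Psi\ge0$ on $\mathcal P$, with equality only at the points $\mathbf p_i$.

### 4.1. COST OF DECIDING CONTACT

THEOREM 5. *Every algebraic computation tree that decides whether two convex polyhedra meet during a full rotation has depth $\Omega(N\log N)$, even if their face incidences are fixed in advance. The same bound holds for the expected cost of randomized trees that never err.*

*Proof.* For $(z_1,\dots,z_m)\in[0,\eta]^m$, let $\mathcal Q$ be the convex hull of $(0,0,\pm\frac12)$ and the points

$$\mathbf q_j=g_{2\pi j/m}\Big(\sqrt{1+z_j^2},\;0,\;z_j\Big).$$

For small $\eta$ this is a bipyramid with fixed incidences, and each edge has greater horizontal than vertical extent. So $\Psi\le0$ on $\mathcal Q$, with equality only at the points $\mathbf q_j$. A contact occurs exactly when $z_j=\zeta_i$ for some $i$ and $j$.

The inputs without contact thus form $(n+1)^m$ connected components. By the counting argument of Ben-Or (1983), the inputs that a correct tree declares free of contact within $k$ steps meet at most $2^{O(k+m)}$ of these components. Choose one input in each component and take $m=n$. For every correct tree, at least half of these inputs need $\Omega(n\log n)$ steps. Averaging over the random choices gives the second assertion. □

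Thus Theorem 3 is optimal, and a rotation is strictly harder than a translation.

### 4.2. COST OF TRACKING THE CLOSEST FEATURES

THEOREM 6. *There are convex polyhedra with $O(n)$ and $O(m)$ faces that stay disjoint during a full rotation, and for which each of $nm$ different vertex–edge pairs carries the unique nearest pair of points at some instant.*

*Proof.* Let $\mathcal Q$ be the convex hull of the $m$ segments

$$e_j=g_{2\pi j/m}\{(1,s,s):0\le s\le\eta\}.$$

The function $\Psi$ vanishes on them. For small $\eta$, it is strictly convex on every segment that joins two different $e_j$. Hence $\Psi\le0$ on $\mathcal Q$.

At the time $t_{ij}\equiv-2\pi j/m-\arctan\zeta_i$ modulo $2\pi$, the point $\mathbf p_i$ is a relative interior point of $g_{t_{ij}}e_j$. The tangent plane of the hyperboloid $\Psi=0$ at $\mathbf p_i$ is the zero set of

$$L_i=x\sqrt{1+\zeta_i^2}-z\zeta_i-1,$$

and it contains that segment. The function $L_i$ is positive at the other vertices of $\mathcal P$. It is negative on the other rotated segments, where it equals $\cos(2\pi k/m)-1+O(\eta)$ with $0<k<m$.

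Move each $\mathbf p_i$ a small distance $\epsilon$ in the direction $\nabla L_i$. The new polyhedron lies in $\{\Psi>0\}$, so it never meets the rotating $\mathcal Q$. If $\epsilon$ is small enough, $L_i$ attains its minimum on it only at the displaced $\mathbf p_i$. So at time $t_{ij}$ the distance is $\epsilon$, and it is attained only between this vertex and the edge $g_{t_{ij}}e_j$. □

Any method that maintains the exact closest features continuously therefore needs $\Omega(N^2)$ updates on this example. Theorem 2 finds the minimum distance without visiting them.

## 5. Conclusion

Along the orbits of a screw motion, a separating plane determines the order of the points of two bodies. This reduces continuous collision detection for convex polyhedra to planar problems.

- For two convex polyhedra and a rotation, the expected cost of finding the first contact is $\Theta(N\log N)$.
- For a screw motion of at most one turn, with unit-cost trigonometric primitives, the first contact and the minimum distance cost at most a factor $O(\log^*N)$ more.
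- For the first contact under a rotation, near-linear time needs only one of the bodies to be convex.

The bounds are theoretical, and no implementation is reported. We have not extended Theorem 4 to screw motions. Nor do we treat motions in which several joints turn at once, since their trajectories are not the orbits of a single flow. Whether two convex polyhedra can be handled in near-linear time under every algebraic motion of bounded degree remains open.
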